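\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}

\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\cov}[1]{\ensuremath{\mathtt{Cov}(#1)}}

\title{On Column-restricted Covering Integer Programs:\\
A Short Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakrabarty, Grant and K\"onemann proved that a column-restricted covering
integer program can be approximated within a factor $24\gamma+8\omega$ whenever
the underlying 0,1-program can be rounded with loss $\gamma$ and its priority
version with loss $\omega$. We give a short proof of this theorem, with the
factor $8(\gamma+\omega)$, that solves no linear program and uses no outside
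result.

The main step rounds an arbitrary non-negative vector without looking at the
demands, and is analysed by one inequality that is the same for all rows. If the
result is infeasible, we reweight the vector and round again. Applied instead to
the LP solution from which earlier proofs start, the same step succeeds at once
and gives the factor $5(\gamma+\omega)$.
\end{abstract}

\section{Introduction}

A \emph{covering integer program} (CIP) is specified by a matrix
$M\in\IZ_+^{m\times n}$, a demand $b_i\in\IZ_+$ for each row, and a cost
$c_j\in\IZ_+$ and an upper bound $d_j\in\IZ_+$ for each column. We write
\cov{M,b,c,d} for the problem
\[
  \min\{c\cdot x \;:\; Mx\ge b,\ 0\le x\le d,\ x\in\IZ^n\}.
\]
A \emph{fractional solution} is a rational vector that meets all of these
constraints except integrality. When the matrix has entries in $\{0,1\}$ we
speak of a \emph{0,1-CIP}. Chakrabarty, Grant and K\"onemann~\cite{CGK} associate
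two further families of programs with a 0,1-matrix $A$.

\medskip\noindent
{\bf Column-restricted programs (CCIPs):}
Give each column $j$ an integral \emph{supply} $s_j$ and put
$A[s]_{ij}=A_{ij}s_j$. The CCIP is \cov{A[s],b,c,d}, and $\opt$ denotes its
optimum. A column with no supply is useless here, so we take $s_j\ge1$.

\medskip\noindent
{\bf Priority programs (PCIPs):}
Give each column a priority $s_j\in\IZ_+$ and each row a priority
$\pi_i\in\IZ_+$. Let $A[s,\pi]_{ij}$ be $A_{ij}$ if $s_j\ge\pi_i$, and $0$
otherwise. The PCIP is \cov{A[s,\pi],\mathbf 1,c,d}. Thus each row asks for one
column of high enough priority.

\medskip
The main theorem of \cite{CGK} turns rounding algorithms for the 0,1-CIP and for
the PCIP into an approximation algorithm for the CCIP. The purpose of this paper
is to prove that theorem more simply.

\subsection{Related work}\label{sec:related}

The proof in \cite{CGK} starts from an exponentially large LP made of the
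\emph{knapsack cover} inequalities. Following Carr et al.~\cite{CFLP} and
Kolliopoulos and Young~\cite{KY}, it computes a relaxed solution by the ellipsoid
method and pins the large variables at their upper bounds. It then forms a
residual instance, rounds its supplies and demands to powers of two, and splits
its rows into large and small ones. The large rows form a PCIP. The small rows
are covered by a refinement of the grouping-and-scaling method of Kolliopoulos
and Stein~\cite{KS,Ko}. The theorem has since been studied and applied
in~\cite{BKS,CGKS}, among others.

The shortest version of the argument that we know is due to Bansal and
Pruhs~\cite[Sections 3--5]{BP}. It is written for one geometric matrix and
$d=\mathbf 1$, but the reduction is general and gives the factor
$12(\gamma+\omega)$. It keeps all the stages above and shortens the last: the
coverage of a row by each supply class is rounded down, and the losses form a
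geometric series. We use this estimate too. Bansal and Batra~\cite{BB} also start
from the knapsack cover LP, and avoid splitting the rows by reading many covering
requirements for each row off the LP solution. They need a rounding algorithm for
programs that have priorities and multiple coverage \emph{simultaneously}, which
the hypotheses of \cite{CGK} do not provide.

Our reweighting loop is an instance of the multiplicative weights method.
Alternating between rounding and reweighting goes back to Clarkson~\cite{Cl} and
Br\"onnimann and Goodrich~\cite{BG}. The potential is the one used for
Littlestone's Winnow~\cite{Li}, and the step size is chosen as by Garg and
K\"onemann~\cite{GK}. Multiplicative weights have also been used to solve the
knapsack cover LP, with a knapsack approximation scheme to find violated
inequalities~\cite{CFLP,CQ}. We need no such subroutine.

\subsection{Technical Contributions and Statement of Results}

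We work under the two hypotheses of \cite{CGK}, in which $\gamma,\omega\ge1$.

\begin{assumption}\label{as:1}
For all non-negative integral $b,c,d$, a fractional solution $x$ of
\cov{A,b,c,d} can be turned in polynomial time into an integral solution of cost
at most $\gamma\,(c\cdot x)$.
\end{assumption}

\begin{assumption}\label{as:2}
For all non-negative integral $s,\pi,c$, a fractional solution $x$ of the PCIP
can be turned in polynomial time into an integral solution of cost at most
$\omega\,(c\cdot x)$.
\end{assumption}

As in \cite{CGK}, where Assumption~\ref{as:2} is applied to the large rows alone,
a PCIP is allowed to omit rows of $A$.\footnote{Otherwise the assumption would
say nothing. Appending the rows of an identity matrix to $A$, with demand zero,
would leave the CCIP unchanged and make $\omega=1$.}
Both assumptions then pass to submatrices. In the first, set $b_i=0$ or $d_j=0$
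to remove a row or a column. In the second, remove a column by giving it priority
$0$ after raising all other priorities by one.

The main theorem of \cite{CGK} is the following statement with the larger factor
$24\gamma+8\omega$.

\begin{theorem}\label{thm:main}
If Assumptions~\ref{as:1} and~\ref{as:2} hold, then for every feasible CCIP
\cov{A[s],b,c,d} a solution of cost at most $8(\gamma+\omega)\,\opt$ can be
found in polynomial time.
\end{theorem}

From the earlier proofs we keep the pinning of large variables, the dyadic supply
classes, and the truncation of coefficients that underlies the knapsack cover
inequalities. The change is that \emph{our rounding never looks at the demands}.
In \cite{CGK,BP} the priority of a row is its residual demand. Here it is the
highest priority that the vector being rounded can meet. So there is no residual
instance, no rounding of the data, and no division into large and small rows with
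a feasibility proof for each kind. One estimate, inequality~\eqref{eq:count}
below, takes their place.

The vector being rounded also need not be feasible for anything. When the rounded
vector leaves a row unsatisfied, the same estimate tells us which coordinates to
raise. This removes the LP and the ellipsoid method.
Sections~\ref{sec:round} and~\ref{sec:reweight} contain the whole proof.

A reader who grants the LP solver used in \cite{CGK} can skip
Section~\ref{sec:reweight}. The theorem of \cite{CGK} then follows from
Lemma~\ref{lem:round} in one paragraph, with the factor $7(\gamma+\omega)$. We
show this in Section~\ref{sec:lp}, where a slightly more careful count gives the
following.

\begin{theorem}\label{thm:lp}
If Assumptions~\ref{as:1} and~\ref{as:2} hold, then for every feasible CCIP a
solution of cost at most $5(\gamma+\omega)$ times the optimum of the knapsack
cover LP can be found in polynomial time.
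\end{theorem}

\section{Approximating Column-restricted CIPs}

For a vector $y$ and a set $J$ of columns, we write $y(J)=\sum_{j\in J}y_j$.

\subsection{Rounding without the Demands}\label{sec:round}

The following lemma rounds any vector $y$. For each row it also gives a linear
inequality that holds for every integral vector that does better on that row,
and fails for $y/7$.

\begin{lemma}\label{lem:round}
Given a rational vector $y\ge0$, we can compute in polynomial time an integral
vector $z$ with $0\le z\le d$, and a vector $h^i\ge0$ for each row $i$, such that
\begin{enumerate}
\item[a)] $c\cdot z\le(\gamma+\omega)\,(c\cdot y)$,
\item[b)] $h^i\cdot x\ge1$ for every integral $x$ with $0\le x\le d$ and
          $(A[s]x)_i>(A[s]z)_i$, and
\item[c)] $h^i\cdot y<7$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F=\{j: y_j\ge d_j\}$. For each row $i$ and each integer $t\ge0$ put
\[
  N_i=\{j\notin F: A_{ij}=1\},\qquad
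  C_t=\{j\notin F: 2^t\le s_j<2^{t+1}\}.
\]

\noindent{\bf Step 1: The vector $z$.}
On the columns of a non-empty class $C_t$, the vector $y$ is a fractional
solution of the 0,1-CIP with demands $\lfloor y(N_i\cap C_t)\rfloor$ and upper
bounds $d$. Round it by Assumption~\ref{as:1}. The classes are disjoint, so the
results form one vector $u$ on the columns outside $F$.

For each row with $y(N_i)\ge1$, let $\pi_i$ be the largest integer such that
$y(\{j\in N_i: s_j\ge\pi_i\})\ge1$. On these rows and the columns outside $F$,
the vector $y$ is a fractional solution of the PCIP with priorities $s,\pi$.
Round it by Assumption~\ref{as:2} to a vector $v$.

Set $z_j=d_j$ for $j\in F$ and $z_j=\max\{u_j,v_j\}\le d_j$ for $j\notin F$. The
columns in $F$ cost no more in $z$ than in $y$, and the others together cost at
most $\gamma+\omega$ times as much. This proves~(a).

\medskip\noindent{\bf Step 2: The vector $h^i$.}
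Fix a row $i$ and define
\[
  r=1+\sum_{j\in N_i}s_jz_j,\qquad
  h^i_j=\begin{cases}\min\{s_j/r,\,1\}&\text{if } j\in N_i,\\
                     0&\text{otherwise.}\end{cases}
\]
Let $x$ be as in (b). Since $x\le d=z$ on $F$, the extra supply of $x$ comes from
$N_i$, and so $\sum_{j\in N_i}s_jx_j\ge r$. If $x$ uses a column of $N_i$ with
$s_j\ge r$, that column alone gives $h^i\cdot x\ge1$. If not, then
$h^i\cdot x=\sum_{j\in N_i}s_jx_j/r\ge1$. This proves (b).

\medskip\noindent{\bf Step 3: The count.}
By the definition of $r$, the vector $z$ uses no column of $N_i$ with $s_j\ge r$.
These columns therefore have total $y$-value less than $1$: otherwise
$\pi_i\ge r$, and $v$ would use one of them. Every other column of $N_i$ lies in
a class with $2^t<r$, and $y(N_i\cap C_t)<z(N_i\cap C_t)+1$ by the choice of $u$.
Hence
\begin{equation}\label{eq:count}
  r\,(h^i\cdot y)=\sum_{j\in N_i}\min\{s_j,r\}\,y_j
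  \;<\; r+\sum_{t:\,2^t<r}2^{t+1}\bigl(z(N_i\cap C_t)+1\bigr)
  \;\le\; r+2r+4r .
\end{equation}
The term $2r$ comes from $2^{t+1}\le2s_j$ for $j\in C_t$, and the term $4r$ from
the geometric series. This proves (c).
\end{proof}

\subsection{Reweighting: Proof of Theorem~\ref{thm:main}}\label{sec:reweight}

Buy all $d_j$ copies of each column of cost zero, lower the demands accordingly
(not below zero), and delete these columns. If no demand remains we are done. So
assume that all $c_j>0$ and that $\opt\ge1$. The algorithm below takes a positive
integer $B$ as a guess for $\opt$. It keeps a weight $w_j$ for each column, and
$W$ always denotes the current sum $\sum_jw_j$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Round and Reweight}

\smallskip
Start with $w_j=1$ for all $j$. While $W\le n^{15}$, repeat the following round.
\begin{enumerate}
\item Apply Lemma~\ref{lem:round} to the vector $y$ given by
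      $c_jy_j=8B\,w_j/W$.
\item If $A[s]z\ge b$, return $z$. Otherwise pick a row $i$ with
      $(A[s]z)_i<b_i$.
\item Multiply each $w_j$ by $1+g_j$, where $g_j=\eta\,h^i_j/c_j$ and $\eta>0$ is
      chosen so that $\max_jg_j=1/8$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:loop}
The algorithm stops after $O(n\log n)$ rounds, and any solution it returns costs
at most $8(\gamma+\omega)B$. If $B\ge\opt$, it does return a solution.
\end{lemma}

\begin{proof}
Let $x^*$ be an optimal solution of the CCIP. It satisfies the row picked in
line~2, so $h^i\cdot x^*\ge1$ by Lemma~\ref{lem:round}(b). In particular
$h^i\ne0$, and $\eta$ exists. Each update multiplies $\prod_jw_j$ by at least
$9/8$, and this product is at most $n^{15n}$ whenever a round begins. This bounds
the number of rounds. The cost bound is Lemma~\ref{lem:round}(a), since
$c\cdot y=8B$.

Now let $B\ge\opt$ and put $\Phi=\frac1B\sum_jc_jx^*_j\ln w_j$. As
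$1\le w_j\le W$, we always have $\Phi\le\ln W$. For $0\le g\le1/8$ we have
$\frac{15}{16}g\le g-g^2/2\le\ln(1+g)\le g$. So, by parts (b) and (c) of
Lemma~\ref{lem:round}, the increases of $\Phi$ and $\ln W$ in one update satisfy
\[
  \Delta\Phi\ge\frac{15\eta}{16B}\,(h^i\cdot x^*)\ge\frac{15\eta}{16B},
  \qquad
  \Delta\ln W\le\sum_j\frac{w_j}{W}\,g_j
      =\frac{\eta}{8B}\,(h^i\cdot y)\le\frac{14\eta}{16B}.
\]
Initially $\Phi=0$ and $W=n$. Therefore
$\frac{15}{14}(\ln W-\ln n)\le\Phi\le\ln W$ at all times, which gives
$W\le n^{15}$. So the loop can end only by returning a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Maintain integers $L<U$ with $L<\opt$, together with a solution of cost at most
$8(\gamma+\omega)U$. Start with $L=0$, $U=c\cdot d$ and the solution $d$. While
$U>L+1$, run the algorithm with $B=\lfloor(L+U)/2\rfloor$; set $U=B$ if it
returns a solution, and $L=B$ otherwise. By Lemma~\ref{lem:loop} the invariant is
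preserved, and at the end $U=L+1\le\opt$.

Each $g_j$ is computed from $s$, $c$ and an integer $r\le1+s\cdot d$, and each
weight is a product of $O(n\log n)$ factors $1+g_j$. So all numbers have
polynomial length, and the running time is polynomial.
\end{proof}

\subsection{Starting from the Strengthened LP: Proof of
Theorem~\ref{thm:lp}}\label{sec:lp}

This section is an alternative to Section~\ref{sec:reweight}. For a set $F$ of
columns let $b^F_i=b_i-\sum_{j\in F}A[s]_{ij}d_j$. The \emph{knapsack cover LP}
minimizes $c\cdot x$ subject to $0\le x\le d$ and
\begin{equation}\label{eq:kc}
  \sum_{j\notin F}\min\bigl\{A[s]_{ij}/b^F_i,\,1\bigr\}\,x_j\ge1
  \qquad\text{for all $F$ and $i$ with $b^F_i>0$.}
\end{equation}
It is a relaxation of the CCIP, by the argument of Step~2. We use the same fact
about it as \cite{CGK}; see \cite{CFLP} and \cite[Theorem~7]{KY}. \emph{For every
constant $K>1$, one can compute in polynomial time a vector $0\le x\le d$ that
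costs at most the LP optimum and satisfies \eqref{eq:kc} for the set
$F=\{j:x_j\ge d_j/K\}$.}

Take such an $x$ for $K=7$ and apply Lemma~\ref{lem:round} to $y=Kx$, so that the
two sets called $F$ coincide. Suppose $z$ leaves a row $i$ unsatisfied. Then
$r\le b^F_i$, so \eqref{eq:kc} gives $h^i\cdot x\ge1$. This contradicts
$h^i\cdot y<K$. Hence $z$ is feasible, and it costs at most
$K(\gamma+\omega)(c\cdot x)$.

The next claim shows that we may take $K=5$, which proves Theorem~\ref{thm:lp}.

\begin{claim}
The vectors constructed in Lemma~\ref{lem:round} satisfy $h^i\cdot y<5$.
\end{claim}

\begin{proof}
Let $\sigma<r$ be the largest supply of a column of $N_i$ that $z$ uses, or $0$
if there is none. As in Step~3, the columns of $N_i$ with $s_j>\sigma$ have total
$y$-value less than $1$. Each other column of $N_i$ lies in a class $C_t$ with
$2^t\le\sigma$ and has supply at most $m_t=\min\{2^{t+1},\sigma\}$. Summing over
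these $t$, we have $\sum_tm_t\le3\sigma$. Also
$\sum_tm_t\,z(N_i\cap C_t)\le2r-\sigma$, because each copy of a column in $z$ is
charged at most twice its supply, and a copy of supply $\sigma$ is charged only
$\sigma$. So \eqref{eq:count} improves to
$r\,(h^i\cdot y)<r+(2r-\sigma)+3\sigma<5r$.
\end{proof}

\section{Concluding Remarks}

The two halves of our proof are independent. Only Lemma~\ref{lem:round} uses the
column restriction and the two assumptions. The loop of
Section~\ref{sec:reweight} works for any CIP that admits such a lemma, and it
consults the demands only to name an unsatisfied row. We do not know the smallest
constant that can replace $5$ in Theorem~\ref{thm:lp}.

\end{document}
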